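# Linear Transformers are Spatially Adaptive at a Sharp Price in Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Nakamaki and Suzuki (2024) proved that a pretrained network with one linear attention layer learns spatially homogeneous Besov functions in context at nearly the minimax rate. Their theory covers neither inhomogeneous functions nor further attention layers. We determine, up to logarithmic factors, the optimal risk of multi-layer linear transformers on two classical families of inhomogeneous functions, jointly in the context length $n$, the attention width $N$ and the depth $L$. In Besov spaces with $p<2$, the risk contains a new term depending on the product $nN$, and one layer is as good as any recurrent learner of comparable memory. For functions with a curved edge in dimension $d\ge2$, the risk is
$$n^{-\frac1d}+N^{-\frac1{d-1}}+(nN)^{-\frac{1-(2d)^{-L}}{2d-1}},$$
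so every layer improves the last exponent. The upper bounds are attained by pretraining on polynomially many tasks. The lower bounds allow unlimited pretraining, arbitrary feedforward maps, and both causal and bidirectional attention.

## 1 Introduction

In in-context learning (ICL), a pretrained model receives examples of a new task and answers a query without changing its weights. A linear attention layer does this by compressing the examples into a state of fixed size (Katharopoulos et al., 2020). When the query comes last, the compression takes place before the model knows where it will be tested. It is natural to ask how much statistical accuracy this costs, and whether more layers can recover it.

Kim et al. (2024) answered the first question for homogeneous smoothness. Their model is a deep feature map with $N$ outputs followed by one linear attention layer. On the Besov space $B^\alpha_{p,q}$ with $p\ge2$, its risk after sufficient pretraining is at most of order $N^{-2\alpha/d}+N\log N/n$. This is nearly minimax optimal at width $N\asymp n^{d/(2\alpha+d)}$. For $p<2$ they argued that ICL is suboptimal because its representation cannot adapt to the task. They also named the restriction to one attention layer as a limitation.

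Later optimality results, including one for $p<2$, use attention that selects examples near the query (Ching et al., 2026; Anato et al., 2026). They do not address what can be learned from a compressed prompt.

**Our contributions.** We study linear transformers with nonlinear feedforward maps between the layers and logarithmic precision. Our upper and lower bounds match up to logarithmic factors.

- We find the **optimal risk in Besov spaces at every width and depth** (Theorem 4.1). The width $n^{d/(2\alpha+d)}$ suffices for the minimax rate exactly when $\alpha/d\ge2/p-1$, and then one layer with a nonlinear readout is enough. For images of bounded variation, optimality requires a state nearly as large as the prompt.
- For functions with a Lipschitz edge, we find the **exact exponent at every depth** (Theorem 4.3). One layer is minimax optimal only at width about $n$. The smallest possible width, $n^{1-1/d}$, requires about $\log_{2d}\log n$ layers.
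- We develop a **lower bound method for causal multi-layer attention** on i.i.d. data (Section 5). It uses the additivity of each layer, and proves a separation that memory arguments alone cannot give.

Section 2 defines the tasks and the model, and Section 3 collects the tools for upper bounds. Section 4 states the rates and Section 5 the lower bounds. The main proofs are in the appendix.

### 1.1 Other Related Works

**Spatial adaptivity.** Linear estimators are suboptimal for $p<2$, while wavelet thresholding is nearly optimal (Donoho and Johnstone, 1998). Anato et al. (2026) prove in-context counterparts in one dimension: clipped affine rules are suboptimal, and softmax attention is nearly optimal. Edge classes are studied by Korostelev and Tsybakov (1993) and, for deep networks, by Imaizumi and Fukumizu (2019).

**Estimation with limited memory.** Quan and Lin (2022) determine the memory needed for one-pass regression under homogeneous smoothness. Our upper bounds use CountSketch (Charikar et al., 2004). Sketching wavelet coefficients goes back to Gilbert et al. (2001), and the resulting inflation of variance is called noise folding (Arias-Castro and Eldar, 2011). Our Besov lower bound adapts the methods of Bar-Yossef et al. (2004), Shamir (2014) and Braverman et al. (2016).

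**The role of depth.** Unconditional depth lower bounds are known for pointer chasing and function composition (Sanford et al., 2024; Chen et al., 2024; Zubić et al., 2026). Raj and Reddy (2026) view layers of linear attention as adaptive measurements, as we do. Our edge estimator follows the coarse-to-fine designs of active sampling (Castro et al., 2005; Lan et al., 2009). A doubly logarithmic round complexity also occurs for selection in random-order streams (Chakrabarti et al., 2008).

## 2 Problem Setup

### 2.1 Nonparametric Regression

A task is a function $f:[0,1]^d\to[-1,1]$ drawn from a distribution $\pi$. Its prompt consists of examples
$$y_k=f(x_k)+\xi_k,\qquad 1\le k\le n,$$
and a query $\tilde x$. The inputs are uniform, the noise is standard Gaussian, and all are independent.

Fix a sufficiently regular, compactly supported orthonormal wavelet basis on $[0,1]^d$ (Cohen et al., 1993). Level $j$ has $D_j\asymp2^{jd}$ elements, and $\theta_j(f)$ denotes the vector of coefficients at that level. Put
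$$s=\alpha/d,\qquad s'=s+\tfrac12-\tfrac1p .$$

**Definition 2.1 (Besov class).** Let $0<p\le2$, $0<q\le\infty$, $s>0$ and $s'\ge0$. The class $\mathcal F^\alpha_{p,q}$ consists of all $f$ with $\|f\|_\infty\le1$ and $\big\|(D_j^{s'}\|\theta_j(f)\|_p)_j\big\|_{\ell^q}\le1$.

In this range the wavelet norm is equivalent to the usual Besov norm (Cohen, 2003). The two radii only affect constants.

**Definition 2.2 (edge class).** Let $d\ge2$ and write $x=(x',x_d)$. The class $\mathcal E$ consists of the functions
$$f(x)=f_-(x)\,1\{x_d\le h(x')\}+f_+(x)\,1\{x_d>h(x')\},$$
where $f_\pm:[0,1]^d\to[-1,1]$ and $h:[0,1]^{d-1}\to[\frac14,\frac34]$ are 1-Lipschitz for the sup norm.

### 2.2 In-Context Learning

A linear attention head returns $\sum_j v_jk_j^\top q_i$ to token $i$. The sum runs over the examples $j\le i$ in a causal head, and over all examples in a bidirectional head. Examples do not attend to the query. The *width* $N$ is the total number of entries of the matrices $v_jk_j^\top$ over the heads of a layer.

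These entries are fixed-point numbers with $b=\lceil C_0\log n\rceil$ bits, for a sufficiently large constant $C_0$, and they are summed exactly. Some precision limit is necessary, since one real number could otherwise encode the prompt.

A token sees other tokens only through these sums. By induction on the layer, every such network has the following form.

**Definition 2.3 (linear transformer).** A model $\Theta\in\mathcal T_{L,N}$ computes, for $\ell=1,\dots,L$,
$$S_\ell(k)=\sum_{i\le k}\phi_\ell\big(i,x_i,y_i,S_{<\ell}(i),S_{<\ell}(n)\big),$$
and predicts $f_\Theta(\tilde x)=g(\tilde x,S_{\le L}(n))\in[-1,1]$. The maps $\phi_\ell$ and $g$ are arbitrary measurable functions, with $\phi_\ell$ taking values in $\mathbb Z^N\cap[-2^b,2^b]^N$.

Conversely, heads with $k_j=q_i=1$ compute the sums $S_\ell$. Up to rounding, the model of Kim et al. is the case where $L=1$, $\phi_1=y\phi(x)$, and $g$ is a clipped linear function of $S_1(n)$.

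Let $R_\pi(\Theta)=\mathbb E(f_\Theta(\tilde x)-f(\tilde x))^2$. We study
$$\mathfrak R_{L,N}(\mathcal F)=\sup_{\pi\text{ on }\mathcal F}\ \inf_{\Theta\in\mathcal T_{L,N}}R_\pi(\Theta).$$
The model may depend on $\pi$, so lower bounds on $\mathfrak R_{L,N}$ apply to any pretraining procedure with any number of tasks.

Throughout, $n$ is large, $\log^4n\le N\le n$ and $1\le L\le\log n$. Constants depend only on the class and on $C_0$. The symbols $\lesssim$ and $\asymp$ hide constants, while $\approx$ denotes equality up to a factor $C\log^Cn$.

## 3 Risk Bounds for Linear Transformers

One layer can compute any $N$ linear measurements of a vector of empirical averages. We use the following measurements.

**Lemma 3.1 (Charikar et al., 2004).** There is a random integer matrix with $O(B\log n)$ rows, and a decoder, with the following property. Fix $u\in\mathbb R^D$, an index $i$, and a set $\mathcal H$ of at most $B/8$ indices. With probability at least $1-n^{-4}$, the estimate decoded from the measurements of $u$ satisfies
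$$|\hat u_i-u_i|^2\le\frac8B\sum_{j\notin\mathcal H}u_j^2 .$$

*Proof.* Hash the indices uniformly into $B$ buckets, and sum each bucket with independent random signs. Estimate $u_i$ by its bucket times its sign. Another index of $\mathcal H$ shares this bucket with probability at most $1/8$. The contribution of the indices outside $\mathcal H$ violates the bound with probability at most $1/8$, by Markov's inequality. Take the median of $\lceil32\log n\rceil$ independent copies and apply Hoeffding's inequality. ∎

For pretraining, let $\mathcal T^\circ_{L,N}\subset\mathcal T_{L,N}$ consist of the models whose maps $\phi_\ell,g$ are ReLU networks acting on $b$-bit roundings of the data. These networks have at most $n^{C_1}$ units and integer weights bounded by $n^{C_1}$, and their outputs are clipped and read in fixed point. Let $\widehat\Theta$ minimize the squared query loss over $\mathcal T^\circ_{L,N}$ on $T$ independent prompts with noisy query labels.

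**Proposition 3.2.** For suitable constants $C_1,C_2$ and all $T\ge n^{C_2}$, the risk $\mathbb E R_\pi(\widehat\Theta)$ satisfies the upper bounds of Theorems 4.1 and 4.3, for every $\pi$ on the respective class.

The proof is given in Appendix A.3.

## 4 Minimax Rates of Linear Transformers

### 4.1 Besov Space and the Price in Width

**Theorem 4.1 (optimal risk in Besov space).** For every depth $L$,
$$\mathfrak R_{L,N}(\mathcal F^\alpha_{p,q})\approx\underbrace{n^{-\frac{2s}{2s+1}}}_{\text{estimation}}+\underbrace{N^{-2s}}_{\text{storage}}+\underbrace{(nN)^{-\kappa}}_{\text{search}},\qquad\kappa=\begin{cases}\dfrac{2s'}{2s'+1},&sp\ge1,\\[2mm] \dfrac{sp}2,&sp<1.\end{cases}$$
One layer attains this rate.

The first term is the classical minimax rate, and the second is the cost of describing $f$ by $N$ numbers. The third is the cost of finding out where $f$ is rough. For $sp\ge1$ it is the classical rate of linear estimators with $n$ replaced by $nN$.

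Comparing the three terms gives the following.

**Corollary 4.2.** Up to logarithmic factors, the smallest width attaining $n^{-2s/(2s+1)}$ is $n^\omega$, where
$$\omega=\max\Big\{\frac1{2s+1},\ \frac{2s}{(2s+1)\kappa}-1\Big\}.$$
The first entry attains the maximum if and only if $s\ge2/p-1$.

This condition holds whenever $1\le p<2$ and $\alpha>d/p$. In that range, the limitation described by Kim et al. is removed by a nonlinear readout, at essentially the same attention width.

Rougher classes face a real obstruction. In dimension two, $B^1_{1,1}\subset BV\subset B^1_{1,\infty}$, so bounded images of bounded variation have risk
$$n^{-1/2}+N^{-1}+(nN)^{-1/4}.\tag{1}$$
An optimal estimate can be described by about $\sqrt n$ numbers, but computing one requires width about $n$ at every depth.

### 4.2 Edges and the Price in Depth

Define
$$\rho_L=\sum_{\ell=1}^L(2d)^{-\ell}=\frac{1-(2d)^{-L}}{2d-1}.$$

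**Theorem 4.3 (optimal risk for edges).** For every $d\ge2$ and every depth $L$,
$$\mathfrak R_{L,N}(\mathcal E)\approx n^{-\frac1d}+N^{-\frac1{d-1}}+(nN)^{-\rho_L}.$$
The rate is attained with causal heads alone, and also with bidirectional heads alone.

**Corollary 4.4.** Up to logarithmic factors:

1. The smallest width at which depth $L$ attains the minimax rate $n^{-1/d}$ is $n^{1/(d\rho_L)-1}$.
2. At width $N\approx n^{1-1/d}$, the optimal risk is $n^{-(1-(2d)^{-L})/d}$. The depth needed for the minimax rate is therefore $(1+o(1))\log_{2d}\log n$.

For $d=2$ the values are as follows.

| Depth $L$ | 1 | 2 | 3 | $\to\infty$ |
|---|---|---|---|---|
| Risk at width $\sqrt n$ | $n^{-3/8}$ | $n^{-15/32}$ | $n^{-63/128}$ | $n^{-1/2}$ |
| Width needed for risk $n^{-1/2}$ | $n$ | $n^{3/5}$ | $n^{11/21}$ | $n^{1/2}$ |

With one layer, the edge class has the same rate (1) as bounded variation. Depth separates the two classes because a coarse view of an edge tells the next layer where to look.

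To see where the exponent comes from, suppose the edge is known to within $w_{\ell-1}$. The next layer must examine $w_{\ell-1}w_\ell^{-d}$ cubes of side $w_\ell$, each holding $nw_\ell^d$ examples. Folding them into $N$ sums multiplies the noise variance by $w_{\ell-1}w_\ell^{-d}/N$. The edge stays visible when
$$nN\,w_\ell^{2d}\gtrsim w_{\ell-1},\tag{2}$$
and iterating from $w_0=1$ gives $w_L=(nN)^{-\rho_L}$.

## 5 Minimax Lower Bounds

A *recurrent learner of width $N$* reads the examples in order $P$ times with $M$ bits of memory, where $PM\le N\log^4n$. It then answers the query from its memory. Its updates are arbitrary. Every model in $\mathcal T_{L,N}$ is such a learner, since pass $\ell$ can compute $S_\ell(n)$ while storing the running sums and the earlier totals.

**Proposition 5.1.** The lower bound of Theorem 4.1, and the first two terms of the lower bound of Theorem 4.3, hold for all recurrent learners of width $N$.

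The third term of Theorem 4.3 cannot be proved in this generality. Our construction in Appendix A.2 is a one-pass recurrent learner, and with $\lceil\log_2\log n\rceil$ stages it attains $n^{-1/d}+N^{-1/(d-1)}$. The next bound therefore has to use the layer structure.

**Proposition 5.2.** For $L\le\log_2\log n$,
$$\mathfrak R_{L,N}(\mathcal E)\ge C^{-L}(nN)^{-\rho_L}\log^{-7}n .$$

For larger $L$, we have $(nN)^{-\rho_L}\lesssim(nN)^{-1/(2d-1)}$. This is a weighted geometric mean of the first two terms of Theorem 4.3. The two propositions thus give all the lower bounds in Section 4.

The proof of Proposition 5.2 shows that (2) is necessary. An entropy bound says that a layer retains little about a *typical* cube. We need the same conclusion for a cube *on the edge*, although the data reveal where the edge is.

To get it, we resample the edge locally. On a short block of examples, the true law is an equal mixture of the resampled law and a remainder. Since a layer is a sum, the blocks drawn from the remainder can be subtracted. What is left is generated by the resampled edge, relative to which the true cube is typical. Nested blocks of increasing length let us repeat this step through causal layers.

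## 6 Conclusion

We determined the optimal risk of linear transformers jointly in context length, width and depth for two families of inhomogeneous functions. Both rates contain a search term governed by $nN$. In Besov spaces depth does not reduce this term, while for edges each layer divides the remaining gap in its exponent by $2d$.

**Limitations.** We have not optimized the logarithmic factors, the size of the feedforward networks or the number of tasks, and we do not analyze training dynamics. The design is uniform and the edges are Lipschitz. Recurrences with data-dependent gates are covered by Proposition 5.1 but not by Proposition 5.2.

# Appendix

## A Proofs of Upper Bounds

Take $B=\lfloor N/(C\log^2n)\rfloor$, so that a layer can hold $O(\log n)$ independent sketches from Lemma 3.1. We bound the risk for each $f$ on average over the hash functions. For a given $\pi$, some fixed choice of hash functions does at least as well.

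Responses are clipped at $\pm\log n$, which changes nothing with probability $1-o(1/n)$. Each summand of an empirical average is rounded before sketching, so that the average changes by at most $1/n$. This error is absorbed in the deviation bounds below. Predictions are clipped to $[-1,1]$, so events of probability $O(1/n)$ add $O(1/n)$ to the risk. We may therefore assume that every use of Lemma 3.1 succeeds.

### A.1 Upper Bound in Theorem 4.1

Put
$$\sigma=\max(1,2s'),\qquad\nu=s'p+\sigma(1-p/2).$$
Then $\nu=sp$ if $sp<1$ and $\nu=2s'$ otherwise, and in both cases $\kappa=\nu/(1+\sigma)$.

The two constraints on $f$ give $\|\theta_j\|_\infty\lesssim D_j^{-\sigma/2}$. Hence
$$\|\theta_j\|_2^2\le\|\theta_j\|_p^p\,\|\theta_j\|_\infty^{2-p}\lesssim D_j^{-\nu}.$$
Let $\Lambda=nB/\log n$, and discard the levels with $D_j>\bar D:=\Lambda^{1/(1+\sigma)}$. This costs $O(\Lambda^{-\kappa})$.

For each remaining level, the layer sketches the empirical coefficients $n^{-1}\sum_ky_k\psi(x_k)$. Since $\bar D\le n/\log n$, Bernstein's inequality shows that, with probability $1-O(1/n)$, all of them are within $C\sqrt{\log n/n}$ of the true coefficients.

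Apply Lemma 3.1 with $\mathcal H$ the $\lfloor B/8\rfloor$ largest true coefficients. The remaining true coefficients have squared norm $O(B^{1-2/p}\|\theta_j\|_p^2)$, and there are none if $D_j\le B/8$. Every decoded coefficient at level $j$ therefore has error at most $t_j$, where
$$t_j^2=C\Big(\frac{\log n}n+\frac{D_j}\Lambda+1\{D_j>B/8\}\,B^{-2/p}D_j^{-2s'}\Big).$$

The readout keeps the decoded coefficients exceeding $2t_j$ in absolute value and evaluates the expansion at $\tilde x$. A coefficient $\theta$ is then estimated with error at most $3\min(|\theta|,t_j)$. For every $t>0$,
$$\sum_i\min(\theta_{j,i}^2,t^2)\le\min\{D_jt^2,\ D_j^{-s'p}t^{2-p}\}.\tag{3}$$
The left side is subadditive in $t^2$, so we treat the three summands of $t_j^2$ separately.

- For $t^2=\log n/n$, the right side of (3) is at most $(\log n/n)^{2s/(2s+1)}$.
- For $t^2=B^{-2/p}D_j^{-2s'}$ with $D_j>B/8$, it is at most $B^{1-2/p}D_j^{-2s'}\lesssim B^{-2s}$.
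- For $t^2=D_j/\Lambda$, it is at most $\Lambda^{-s/(s+1)}$ when $D_j\le\Lambda^{1/(2s+2)}$. Between this value and $\bar D$, the second bound in (3) is a monotone function of $D_j$, with endpoint values $\Lambda^{-s/(s+1)}$ and $\Lambda^{-\kappa}$.

Finally, $\Lambda^{-s/(s+1)}$ is a weighted geometric mean of $(\log n/n)^{2s/(2s+1)}$ and $B^{-2s}$. Summing over $O(\log n)$ levels completes the proof. ∎

### A.2 Upper Bound in Theorem 4.3

Split the prompt into $L$ consecutive parts of $n'=\lfloor n/L\rfloor$ examples, and let $\phi_\ell$ vanish outside part $\ell$. Then $S_{<\ell}(i)=S_{<\ell}(n)$ throughout part $\ell$, so either type of head can be used.

**Scales.** For a large constant $A$, set
$$\Lambda=\frac{n'B}{A\log n},\qquad w_*=\Big(\frac{A\log n}{n'}\Big)^{1/d}\vee\Big(\frac AB\Big)^{1/(d-1)}.$$
Let $w_\ell$ be the smallest power of two that is at least $\Lambda^{-\rho_\ell}\vee w_*$, where $\rho_0=0$. Then
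$$n'w_\ell^d\ge A\log n,\qquad Bw_\ell^{d-1}\ge A,\qquad\Lambda w_\ell^{2d}\ge w_{\ell-1}/2.\tag{4}$$
If $w_*\le\Lambda^{-\rho_{\ell-1}}$, the last inequality follows from $2d\rho_\ell=1+\rho_{\ell-1}$. Otherwise it follows from $w_*\ge\Lambda^{-1/(2d-1)}$. It suffices to achieve risk $O(w_L)$.

For a dyadic cube $Q$ of side $u\ge w_L$, let $\bar y_Q=(n'u^d)^{-1}\sum_ky_k1\{x_k\in Q\}$, summed over the part in use. By Bernstein's inequality we may assume that, for all parts and all such cubes,
$$|\bar y_Q-\mathbb E\bar y_Q|^2\lesssim\frac{\log n}{n'u^d}.$$
Let $v$ be the smallest power of two that is at least $\sqrt{w_L}$. Then $v\to0$, and since $d\ge2$, (4) gives
$$v^{-d}\le B/A,\qquad\frac{\log n}{n'v^d}\le w_L/A.\tag{5}$$
The first layer stores $\bar y_Q$ for every cube of side $v$.

**Locating the edge.** Let $J(x')=|f_+-f_-|(x',h(x'))$ be the size of the jump. We run one search for each power of two $a\in[\sqrt v,1]$, in parallel. At layer $\ell$, search $a$ uses dyadic cubes of side $u=u_\ell:=\min(w_\ell/a,v)$ whose centers have height in $[\frac18,\frac78]$. Put $u_0=1$.

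In the first layer all these cubes are *active*. The layer sketches the contrasts
$$G_Q=\bar y_{Q+2ue_d}-\bar y_{Q-2ue_d}$$
of the active cubes, and a cube is *flagged* if $|\hat G_Q|\ge a/2$. In each vertical column we select the lowest flagged cube, if there is one. The active cubes of the next layer are those in that column whose centers are within vertical distance $6u$ of the selected center. Thus the number $K$ of active cubes at layer $\ell$ satisfies $K\le u^{-d}$ and $K\lesssim u_{\ell-1}u^{-d}$.

Call $Q$ *near* if its center $(c',c_d)$ satisfies $|c_d-h(c')|\le4u$. There are at most $9u^{1-d}\le B/8$ near cubes. If $Q$ is not near, both shifted cubes lie on the same side of the edge, so $|\mathbb EG_Q|\le4u$. If $Q$ contains $(x',h(x'))$, they lie on opposite sides, so $|\mathbb EG_Q|\ge J(x')-6u$.

Each layer uses fresh hash functions. Lemma 3.1, with $\mathcal H$ the near cubes, therefore gives
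$$|\hat G_Q-\mathbb EG_Q|^2\lesssim\frac{Ku^2}B+\Big(1+\frac KB\Big)\frac{\log n}{n'u^d}.\tag{6}$$
The first term is at most $u/A\le a^2/A$ by (4). If $u=v$, the second is $O(a^2/A)$ by (5). If $u=w_\ell/a$, then (4) and $u_{\ell-1}\le w_{\ell-1}/a$ bound the second by $O((a^d+a^{2d-1})/A)$.

For large $A$, the error in $\hat G_Q$ is thus at most $a/8$. Also $6u\le6a\sqrt v\le a/8$. Consequently every flagged cube is near. By induction on the layer, if $J(x')\ge a$, then the cube containing $(x',h(x'))$ is active and flagged at every layer.

Let $\hat h(x')$ be the height of the center selected above $x'$ in layer $L$, using the largest $a$ for which one is selected. If there is none, put $\hat h(x')=\frac12$. When $J(x')\ge2\sqrt v$, some search has $J(x')/2\le a\le J(x')$, and so
$$|\hat h(x')-h(x')|\le10w_L/J(x').\tag{7}$$

**Readout.** At $x$, output $\bar y_Q$, where $Q$ is the cube of side $v$ containing $x+2ve_d$ if $x_d>\hat h(x')$, and $x-2ve_d$ otherwise. If $x_d\notin[\frac18,\frac78]$, use the cube containing $x$.

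This cube lies on the same side of the edge as $x$, unless $x_d$ is both between $h(x')$ and $\hat h(x')$ and within $4v$ of $h(x')$. The bias is at most $J(x')+O(v)$ in that exceptional case and $O(v)$ otherwise. By (5), the squared $L^2$ error is at most a constant times
$$w_L+\int J(x')^2\min\{|\hat h(x')-h(x')|,v\}\,dx'.$$
The integrand is at most $20w_L$ when (7) applies, and at most $4v^2\lesssim w_L$ otherwise. ∎

### A.3 Proof of Proposition 3.2

Both constructions use polynomially many comparisons and arithmetic operations on $O(\log n)$-bit integers. They also use tables of polynomial size for the hash functions and wavelet values. Rounding inputs down preserves membership in the dyadic cubes used, and changes the wavelet expansions negligibly.

The maps $\phi_\ell,g$ are therefore computed by Boolean circuits of polynomial size. On integers, $1\{t\ge c\}=\mathrm{ReLU}(t-c+1)-\mathrm{ReLU}(t-c)$, so ReLU networks can extract bits and evaluate gates exactly. Hence both constructions lie in $\mathcal T^\circ_{L,N}$ for large $C_1$.

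For least squares over a finite class $\mathcal T$ of $[-1,1]$-valued predictors, with regression function in $[-1,1]$ and standard Gaussian noise,
$$\mathbb ER(\widehat\Theta)\lesssim\min_{\Theta\in\mathcal T}R(\Theta)+\frac{1+\log|\mathcal T|}T$$
(Schmidt-Hieber, 2020, Lemma 4). Following Kim et al. (2024, Theorem 3.1), we apply this with a task and its prompt as a single covariate. Since $\log|\mathcal T^\circ_{L,N}|\le n^{O(1)}$, the claim follows. ∎

## B Proofs of Minimax Lower Bounds

### B.1 Preliminaries

Write $\mathrm I$ for mutual information and $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$. We use the standard bounds $\mathsf H^2\le\mathrm{KL}$ and $\mathrm{TV}^2\le1-(1-\mathsf H^2)^2\le2\mathsf H^2$. A superscript on a law denotes a marginal.

Suppose $\hat f$ is computed from a statistic with law $P$ or $P'$. For the $L^2$ norm on any region,
$$\mathbb E_P\|\hat f-f\|^2+\mathbb E_{P'}\|\hat f-f'\|^2\ge\tfrac12\|f-f'\|^2\,(1-\mathrm{TV}(P,P')).\tag{8}$$

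Sections B.3 and B.4 use two reductions.

**Truncation.** We condition each response on $|y_k|\le\log n$. This changes every risk by $o(n^{-3})$. Two conditioned Gaussian laws with location parameters $t,t'$ have log-likelihood ratio at most $2|t-t'|\log n$ in absolute value.

**Fixing the design.** We will cut the prompt into consecutive *blocks* of length $D=O(n)$, the last possibly shorter, and consider $D$ disjoint cubes of volume at most $1/D$. A given block has more than $\log n$ inputs in a given cube with probability at most $1/\lfloor\log n\rfloor!$. So with probability at least $1/2$, this happens for no block and cube in any of the at most $L+1$ configurations that we use.

We fix such a design and write $P_f$ for the law of the responses. If $f$ and $f'$ differ only in one cube, and by at most $2a$, then
$$|\log(dP_{f'}/dP_f)|\le4a\log^2n\quad\text{on each block.}\tag{9}$$

The next lemma is a variant of the cut-and-paste argument of Bar-Yossef et al. (2004).

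**Lemma B.1.** Suppose the components of $X=(X_i)_i$ are independent under $P$, and remain independent given $Z$. Let $dP'/dP=\prod_i\lambda_i(X_i)$, where $\mathbb E\lambda_i=1$ and $|\lambda_i-1|\le\gamma/2\le1/2$. Then
$$\mathsf H^2(P^Z,P'^Z)\le\min\big\{2\,\mathsf H^2(P^{X,Z},P^X\otimes P^Z),\ \gamma^2\,\mathrm I(X;Z)\big\}.$$

*Proof.* Let $\beta_i=\mathbb E[\lambda_i-1\mid Z]$ and $F_\pm=\prod_i(1\pm\beta_i)$. By conditional independence, $F_+$ is the density of $P'^Z$ with respect to $P^Z$. Likewise $F_-=\mathbb E[\prod_i(2-\lambda_i)\mid Z]$ is nonnegative with mean one. Hence $\mathbb E\sqrt{F_-}\le1$, and
$$\mathsf H^2(P^Z,P'^Z)\le2-\mathbb E\big[\sqrt{F_+}+\sqrt{F_-}\big]\le2-2\,\mathbb E\prod_i(1-\beta_i^2)^{1/4}.$$

Let $\tau_i$ and $\varrho_i$ be the total variation distance and the Hellinger affinity between the law of $X_i$ and its law given $Z$. Then $|\beta_i|\le\gamma\tau_i$, so $1-\beta_i^2\ge\varrho_i^2$. The last product is thus at least $\prod_i\varrho_i$, whose mean is $1-\mathsf H^2(P^{X,Z},P^X\otimes P^Z)$. This gives the first bound.

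The product is also at least $1-\gamma^2\sum_i\tau_i^2$. Pinsker's inequality and independence give $2\sum_i\mathbb E\tau_i^2\le\mathrm I(X;Z)$, which yields the second bound. ∎

### B.2 The Estimation and Storage Terms

Consider tasks $f_\omega$ with $\omega$ uniform on $\{0,1\}^K$. Suppose the bits control $f_\omega$ on disjoint regions, and flipping one changes $f_\omega$ by $\eta$ in squared norm. The final memory $V$ of a recurrent learner satisfies
$$\sum_j\mathrm I(\omega_j;V)\le\mathrm I(\omega;V)\le\min\{nK\eta/2,\ N\log^4n\}.$$
If this is at most $K/16$, Pinsker's inequality bounds the average distance between the laws of $V$ given $\omega_j=0$ and $\omega_j=1$ by $1/2$ in total variation. By (8), the risk is then at least $K\eta/8$.

For $\mathcal F^\alpha_{p,q}$, take $K\asymp D_j$ wavelets of level $j$ with disjoint supports and coefficients $c\,\omega_iK^{-s-1/2}$. Then $\eta\asymp K^{-2s-1}$, and we may take $K\asymp\min\{n^{1/(2s+1)},N\log^4n\}$.

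For $\mathcal E$, take $f_\pm=\pm1$. Let the bits add disjoint tents of width $w$ and height $w/4$ to $h=\frac12$. Then $K=w^{1-d}$ and $\eta\asymp w^d$, and we may take $K\asymp\min\{n^{1-1/d},N\log^4n\}$.

This proves the first two terms of both theorems.

### B.3 The Search Term in Besov Space

Recall $\sigma$ and $\nu$ from Appendix A.1. Choose $D\asymp(nN)^{1/(1+\sigma)}$ wavelets $\psi_c$ of one level, with $D\asymp D_j$, supported in disjoint cubes of volume at most $1/D$. Put
$$K=D^{\sigma-\nu}\ge1,\qquad\theta=D^{-\sigma/2}\log^{-5}n,\qquad f=\theta\sum_c\omega_c\psi_c .$$
The $\omega_c$ are independent. Each is a random sign with probability $K/D=o(1)$ and is zero otherwise. Since $D^{s'-\sigma/2}K^{1/p}=1$, we have $f\in\mathcal F^\alpha_{p,q}$ whenever at most $8K$ coefficients are nonzero.

Let $V$ list the memory contents at the ends of all blocks of length $D$, in all passes. Its entropy is $O(nN\log^4n/D)$. Each event $\{V=v\}$ is a product of conditions on single blocks, so the blocks remain independent given $V$.

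Let $y_c$ denote the responses in cube $c$. These vectors are independent under $P_f$, so $\sum_c\mathrm I_f(y_c;V)\lesssim nN\log^4n/D$. Let $f^c$ be $f$ with $\omega_c$ set to zero. Its law has density at most 2 with respect to the law of $f$.

By (9), Lemma B.1 applies with $\gamma\lesssim\theta\sqrt D\log^2n$. It gives
$$\frac1D\sum_c\mathbb E\,\mathsf H^2\big(P^V_{f^c},P^V_{f^c\pm\theta\psi_c}\big)\lesssim\theta^2D\log^4n\cdot\frac{nN\log^4n}{D^2}\lesssim\log^{-2}n .$$

Choose $c$ uniformly and condition on $\omega_c\neq0$. By the last display, $\omega_c\langle\hat f,\psi_c\rangle\le0$ with probability at least $\frac12-o(1)$. By Markov's inequality, more than $8K$ coefficients are nonzero with probability at most $\frac14$.

Each sign error costs $\theta^2$. The prior conditioned on having at most $8K$ nonzero coefficients therefore has risk at least a constant times $K\theta^2\asymp(nN)^{-\kappa}\log^{-10}n$. This completes the proof of Proposition 5.1. ∎

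### B.4 Proof of Proposition 5.2

Let $m=N\log(2^{b+1}n+1)$. A sum of at most $n$ values of $\phi_\ell$ has entropy at most $m$.

For a large constant $A$, put $\Lambda=A^Lmn\log n$ and $w_0=1$. For $1\le\ell\le L$, let $w_\ell$ be the largest power of two not exceeding
$$\min\{w_{\ell-1}/4,\ (w_{\ell-1}/\Lambda)^{1/(2d)}\}.$$
Set $w_{L+1}=w_L/4$. By induction, $w_L\ge4^{-L}\Lambda^{-\rho_L}$. If $w_L<n^{-1/d}$, the proposition follows from Section B.2. We therefore assume $nw_L^d\ge1$.

**Step 1: the prior.** We build a random tree of dyadic cubes, starting from $\mathcal Q_0=\{[0,1]^d\}$. Let $Q\in\mathcal Q_{\ell-1}$ with $\ell\le L+1$. The concentric cube of half its side is tiled by $r_\ell^d$ cubes of side $w_\ell$, where $r_\ell=w_{\ell-1}/(2w_\ell)$. We call these the *candidates* of $Q$.

The candidates form $r_\ell$ horizontal slabs. Choose one slab uniformly, independently for each $Q$, and put its cubes in $\mathcal Q_\ell$. Then $|\mathcal Q_\ell|=(2^\ell w_\ell)^{1-d}$, and the total number of candidates at level $\ell$ is
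$$M_\ell=r_\ell|\mathcal Q_\ell|=2^{-\ell(d-1)-1}w_{\ell-1}w_\ell^{-d}.$$

Start from $h=\frac12$ and add a plateau for each $Q\in\mathcal Q_{\ell-1}$. On the central half of the base of $Q$, the plateau equals the signed height of the center of the chosen slab above the center of $Q$. On the remaining rim it goes to zero linearly in the distance to the boundary of the base, and it vanishes outside the base.

Each plateau has height at most $w_{\ell-1}/4$ and a rim of width $w_{\ell-1}/4$. All rims are disjoint, so $h$ is 1-Lipschitz, and it takes values in $[\frac14,\frac34]$.

Let $f=a$ above the graph of $h$ and $f=-a$ below it, where $a=\log^{-3}n$. Over the base of any cube $Q$ in the tree, the graph stays inside $Q$. Changing the subtree of $Q$ therefore changes $f$ only inside $Q$. We identify $f$ with its tree.

**Step 2: nested transcripts.** Let $\mathcal B_\ell$ be the partition of the prompt into blocks of length $w_\ell^{-d}$. These partitions are nested, and $|\mathcal B_\ell|\le2nw_\ell^d$. Fix the design as in Section B.1, pairing $\mathcal B_\ell$ with the dyadic cubes of side $w_\ell$ for $0\le\ell\le L$.

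Let $\Delta_\ell$ list the increments of $S_\ell$ over the blocks of $\mathcal B_\ell$, and put $V_\ell=(\Delta_1,\dots,\Delta_\ell)$. The prediction is a function of $V_L$ and the query.

A value $v$ of $V_\ell$ determines the totals $S_{\le\ell}(n)$, and the values of $S_{\le\ell}$ just before each block $i\in\mathcal B_\ell$. From these and the responses $\mathbf y_i$ of the block, we can evaluate $\phi_1,\dots,\phi_{\ell+1}$ on the block. Let $E_i(v)$ be the set of $\mathbf y_i$ for which this evaluation reproduces all increments that $v$ prescribes inside $i$. Then
$$\{V_\ell=v\}=\bigcap_{i\in\mathcal B_\ell}\{\mathbf y_i\in E_i(v)\}.\tag{10}$$
The inclusion from left to right is immediate. For the converse, use induction on the layer: once the increments of the earlier layers agree with $v$, the evaluation of the next layer is the true one.

On the event (10), the increment of $S_{\ell+1}$ over block $i$ depends only on $v$ and $\mathbf y_i$. Placing it in the coordinates of the block of $\mathcal B_{\ell+1}$ containing $i$, we obtain
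$$\Delta_{\ell+1}=\sum_{i\in\mathcal B_\ell}\Psi_i^v(\mathbf y_i)\tag{11}$$
for suitable functions $\Psi_i^v$. Every partial sum of (11) takes at most $e^{m|\mathcal B_{\ell+1}|}$ values.

**Step 3: the inductive quantity.** Order the examples by the lexicographic order of the interleaved binary digits of their inputs, and denote this order by $\prec$. It does not depend on $f$, and every dyadic cube is an interval for it. Write $y_Q$ for the responses in $Q$. Write $y_{\prec Q}$ and $y_{\prec k}$ for the responses preceding the cube $Q$ and the example $k$.

For $Q\in\mathcal Q_\ell$, let $Z_Q=(V_\ell,y_{\prec Q})$. Define
$$\delta_\ell=\mathbb E\,\mathsf H^2\big(P_f^{\,y_Q,Z_Q},\ P_f^{\,y_Q}\otimes P_f^{Z_Q}\big),$$
where the expectation is over $f$ and a uniform $Q\in\mathcal Q_\ell$. Since $Z_Q$ is trivial at the root, $\delta_0=0$.

By (10), the blocks of $\mathcal B_\ell$ are independent given $Z_Q$. If $f'$ is obtained from $f$ by changing the subtree of $Q$, then (9) bounds the log-likelihood ratio on each block by $1/4$. Lemma B.1 gives
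$$\mathbb E\,\mathsf H^2\big(P_f^{Z_Q},P_{f'}^{Z_Q}\big)\le2\delta_\ell.\tag{12}$$

Steps 4–6 prove that, for $1\le\ell\le L$,
$$\delta_\ell\le24\,\delta_{\ell-1}+\frac{16\,m|\mathcal B_\ell|\log n}{M_\ell}.\tag{13}$$

**Step 4: isolating one layer.** Let $Q^+\in\mathcal Q_{\ell-1}$ be the parent of $Q$. Write $Z=Z_{Q^+}$ and $\Delta=\Delta_\ell$, and let $Y$ be the responses in $Q^+$ that precede $Q$. Then $Z_Q=(Z,Y,\Delta)$. For $P=P_f$, the triangle inequality gives
$$\begin{aligned}\mathsf H\big(P^{y_Q,Z_Q},P^{y_Q}\otimes P^{Z_Q}\big)\le{}&\mathsf H\big(P^{y_Q,Z,Y,\Delta},\ P^{y_Q,Z,Y}P^{\Delta\mid Z,Y}\big)\\&+\mathsf H\big(P^{y_Q,Z,Y},\ P^{y_Q}\otimes P^{Z,Y}\big).\end{aligned}$$

The vectors $y_Q$ and $Y$ are independent parts of $y_{Q^+}$. Passing through $P^{y_Q}\otimes P^Y\otimes P^Z$ bounds the second term by $2\mathsf H(P^{y_{Q^+},Z},P^{y_{Q^+}}\otimes P^Z)$. Its mean square is therefore at most $4\delta_{\ell-1}$.

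The square of the first term is at most $\int\zeta\,dP_f^Z$, where
$$\zeta(z)=\min\{1,\ \mathrm I_f(y_Q;\Delta\mid Y,Z=z)\}.$$
Let $f'$ be obtained by independently resampling the subtree of $Q^+$. Densities satisfy $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, so
$$\int\zeta\,dP_f^Z\le2\int\zeta\,dP_{f'}^Z+4\,\mathsf H^2(P_f^Z,P_{f'}^Z).$$
Using (12) at level $\ell-1$, we obtain
$$\delta_\ell\le24\,\delta_{\ell-1}+4\,\mathbb E\int\zeta\,dP_{f'}^Z.\tag{14}$$

**Step 5: replacing the true edge by the resampled one.** Let $U$ be an independent, uniformly random subset of $\mathcal B_{\ell-1}$. In the representation (11) of $\Delta$, let $\Delta_U$ be the partial sum over $U$.

**Lemma B.2.** Fix $f,f',Q^+$ and $z$. Let $k$ be an example in $Q^+$, let $i\in\mathcal B_{\ell-1}$ be its block, and let $\mathcal N(k)$ be the set of examples of block $i$ lying in $Q^+$. Then
$$\mathrm I_f(y_k;\Delta\mid y_{\prec k},Z=z)\le4\sum_{k'\in\mathcal N(k)}\mathrm I_{f'}(y_{k'};\Delta_U\mid y_{\prec k'},U,Z=z).$$

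*Proof.* We condition on $Z=z$ throughout. The blocks $\mathbf y_j$ are independent, with laws $\mu_j$ under $f$ and $\mu'_j$ under $f'$. The density $d\mu_j/d\mu_j'$ is the normalized likelihood ratio of block $j$. It depends only on responses in $Q^+$ and lies in $[e^{-1/2},e^{1/2}]\subset[\frac12,2]$.

For $j\ne i$, write $\mu_j=\frac12\mu_j'+\frac12\mu_j''$ with $\mu''_j$ a probability measure. Generate $\mathbf y_j$ by first choosing a component. Let $U$ consist of $i$ and the blocks drawn from $\mu_j'$. It is a uniform subset conditioned to contain $i$.

The set $U$ and the blocks other than $i$ are jointly independent of $\mathbf y_i$. Conditioning on $U$ and on the blocks outside $U$ can therefore only increase the information on the left side. Once these blocks are known, their terms can be subtracted from $\Delta$. Given $U$, they are independent of the remaining blocks.

Let $Y_U$ be the part of $y_{\prec k}$ in the blocks of $U$. Let $X$ be the responses of the examples $k'\in\mathcal N(k)$ with $k'\succeq k$. Since $X$ contains $y_k$, the left side is at most
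$$\mathrm I(X;\Delta_U\mid Y_U,U),\quad\text{computed under}\quad\mu_i\otimes\bigotimes_{j\in U\setminus\{i\}}\mu_j'.$$

Fix $U$. This law has density at most 2 with respect to $\bigotimes_{j\in U}\mu_j'$, and the density is a function of $(X,Y_U)$. Both laws thus give the same conditional law $\mathsf K$ of $\Delta_U$ given $(X,Y_U)$. By the formula
$$\mathrm I(X;\Delta_U\mid Y_U)=\min_{\mathsf Q}\ \mathbb E\,\mathrm{KL}\big(\mathsf K(\cdot\mid X,Y_U)\,\big\|\,\mathsf Q(\cdot\mid Y_U)\big),$$
the information is at most $2\,\mathrm I_{f'}(X;\Delta_U\mid Y_U)$.

Expand the latter by the chain rule in the order $\prec$. Because $Q^+$ is an interval, the term for $y_{k'}$ is conditioned on every response of block $i$ preceding $k'$. The responses of $y_{\prec k'}$ missing from its conditioning all belong to other blocks. They are conditionally independent of $y_{k'}$, so adding them can only increase the term.

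Finally, average over $U$. Removing the condition $i\in U$ costs another factor of 2. ∎

**Step 6: averaging over the candidates.** Define
$$\iota_k(f')=\mathrm I_{f'}(y_k;\Delta_U\mid y_{\prec k},U,V_{\ell-1}).$$
This function of $f'$ does not involve $Q$ or $Q^+$. By the chain rule and the count following (11),
$$\sum_k\iota_k(f')\le m|\mathcal B_\ell|.$$

The chain rule also gives
$$\mathrm I_f(y_Q;\Delta\mid Y,Z=z)=\sum_{k:\,x_k\in Q}\mathrm I_f(y_k;\Delta\mid y_{\prec k},Z=z).$$
Apply Lemma B.2 and integrate over $z\sim P^Z_{f'}$. Since $y_{\prec k'}$ contains $y_{\prec Q^+}$, we get
$$\int\zeta\,dP^Z_{f'}\le4\sum_{k:\,x_k\in Q}\ \sum_{k'\in\mathcal N(k)}\iota_{k'}(f').$$

Given $f'$, the parent $Q^+$ is uniform in $\mathcal Q_{\ell-1}$, and its original slab is an independent uniform choice. Hence $Q$ is uniform among all $M_\ell$ candidates. When we sum over the candidates, each $k'$ occurs at most $\log n$ times, by our choice of design. Therefore
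$$\mathbb E\int\zeta\,dP^Z_{f'}\le\frac{4\,m|\mathcal B_\ell|\log n}{M_\ell}.$$
Together with (14), this proves (13).

**Step 7: conclusion.** By the choice of $w_\ell$, the last term of (13) is at most
$$64\cdot2^{\ell(d-1)}\,mn\log n\cdot\frac{w_\ell^{2d}}{w_{\ell-1}}\le64\cdot2^{\ell(d-1)}A^{-L}.$$
For large $A$ it follows that $\delta_L\le1/16$.

Each $Q\in\mathcal Q_L$ has exactly two slabs. Let $f^Q$ be obtained by switching its slab. This operation preserves the prior, changes $f$ only in $Q$, and satisfies $\|f-f^Q\|^2\ge a^22^{1-d}w_L^d$. By (12), for a uniform $Q\in\mathcal Q_L$,
$$\mathbb E\,\mathrm{TV}\big(P_f^{V_L},P_{f^Q}^{V_L}\big)\le2\sqrt{\delta_L}\le\tfrac12 .$$

Sum (8) over the disjoint cubes of $\mathcal Q_L$. On the fixed design, every model in $\mathcal T_{L,N}$ has risk at least
$$\tfrac18\,|\mathcal Q_L|\,a^22^{1-d}w_L^d=\tfrac18\,2^{-(L+1)(d-1)}a^2w_L .$$
We have $w_L\ge4^{-L}\Lambda^{-\rho_L}$, $m\lesssim N\log n$ and $\rho_L\le1/3$. Undoing the two reductions of Section B.1 therefore gives
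$$\mathfrak R_{L,N}(\mathcal E)\ge C^{-L}(nN)^{-\rho_L}\log^{-7}n .\qquad∎$$
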